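\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,mathrsfs,booktabs}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\allowdisplaybreaks

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Jac}{\mathscr{D}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\SOL}{SOL}

\begin{document}

\title{A sharp order threshold for the solvability of\\ random tensor absolute value equations}
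\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the {\it tensor absolute value equations} (TAVEs) $\A x^{p-1}+\B|x|^{q-1}=b$ with $2\le p<q$. In this case the topological degree vanishes for every nonsingular $\B$, so it cannot certify a solution. Let the order $q$ be fixed, let $\B$ have independent standard normal entries, and let the dimension tend to infinity. For $q\ge6$, we prove that, with probability tending to one, the solution set is nonempty and compact simultaneously for all $p<q$, all $\A$ and all $b$. For $q\le5$, with probability tending to one, no tensor $\A$ of lower order makes the system solvable for all $b$. It follows that a large square Kostlan--Shub--Smale polynomial system of fixed degree $d$ has a positive solution with probability tending to one if $d\ge5$, and to zero if $d\le4$.

\medskip
\noindent{\bf Keywords} Tensor absolute value equations $\cdot$ Gaussian tensor $\cdot$ Random polynomial system $\cdot$ Positive solution $\cdot$ Second moment method
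\end{abstract}

\section{Introduction}\label{Introd}

A system of {\it tensor absolute value equations} (TAVEs) has the form
\begin{equation}\label{TAVEs}
\A x^{p-1}+\B|x|^{q-1}=b,
\end{equation}
where $\A\in\mathbb T_{p,n}$, $\B\in\mathbb T_{q,n}$ and $b\in\R^n$. Here $\mathbb T_{p,n}$ is the space of real tensors of order $p$ and dimension $n$, the absolute value is taken componentwise, and
$$
(\A x^{p-1})_i=\sum_{i_2,\ldots,i_p=1}^n a_{ii_2\ldots i_p}x_{i_2}\cdots x_{i_p}.
$$
We write $\SOL(\A,\B,b)$ for the solution set. The case $p=q=2$ gives the absolute value equations of \cite{MM06,R04}, which are closely tied to linear complementarity problems; see the survey \cite{HMHKP}.

Du et al.\ \cite{DZCQ18} introduced \eqref{TAVEs} with $p=q$ and $-\B$ the unit tensor. Ling, Yan, He and Qi \cite{LYHQ} treated a general $\B$. They showed that, if $p>q$, $p$ is even and $\A$ is an ${\rm H}^+$-tensor, then $\SOL(\A,\B,b)$ is nonempty and compact for all $\B$ and $b$. Thus a condition on the leading tensor alone guarantees solvability for all data of lower order; see \cite{YLLH} for results of this type without absolute values. The paper \cite{LYHQ} ends by asking what happens for $p<q$, a case which it examines only through experiments with random tensors. The degree argument does not extend to this case. Indeed, the leading term $\B|x|^{q-1}$ is unchanged by the reflection of one coordinate. Hence, if it vanishes only at the origin, the degree of the left-hand side of \eqref{TAVEs} over large balls is zero. It is therefore natural to ask whether leading tensors $\B$ that guarantee solvability are exceptional or typical.

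This question contains a basic one on random polynomials. For $\A=0$, the system asks for a nonnegative solution of $\B y^{q-1}=b$. If $\B$ has independent standard normal entries, then projecting along a fixed $b\neq{\bm 0}$ leaves $n-1$ Kostlan--Shub--Smale forms of degree $d=q-1$. Such a system has on average $d^{(n-1)/2}$ real projective zeros \cite{K93,SS93}. Wschebor \cite{W05} (for $d\geq3$) and Subag \cite{S23} (in much greater generality) proved that this number concentrates as $n\to\infty$. These results do not locate zeros in a prescribed orthant, which occupies a fraction $2^{-n}$ of the sphere. Moreover, two typical positive unit vectors have inner product close to $2/\pi$, so the values of the system on the orthant stay correlated. Montanari and Subag \cite{MS23} bounded the satisfiability threshold for correlated systems on the whole sphere, with existence results when the ratio of equations to unknowns is below one. For positive zeros there are sufficient sign conditions \cite{BDG20} and bounds on expected numbers \cite{BET19}. To our knowledge, it has not been determined for which degrees a positive zero typically exists.

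In this paper, we answer both questions. Let $q$ be fixed, let $\B$ have independent standard normal entries, and let $n\to\infty$. For $q\ge6$, we prove that, with probability tending to one, $\SOL(\A,\B,b)$ is nonempty and compact for all $2\le p<q$, all $\A\in\mathbb T_{p,n}$ and all $b$ (Theorem~\ref{Exists}). The data $\A$ and $b$ may be of any size and may depend on $\B$, and no parity condition is needed. For $3\le q\le5$, with probability tending to one, every $\A$ of lower order leaves the system unsolvable for large $b$ in all but an exponentially small fraction of directions (Theorem~\ref{Nonexists}). Since these properties are invariant under scaling of $\B$, the probabilities are just proportions of the unit sphere of $\mathbb T_{q,n}$. Correspondingly, square Kostlan--Shub--Smale systems of fixed degree typically have positive solutions exactly when the degree is at least five (Corollary~\ref{Positive}). In degree four, the expected number of positive solutions equals one, yet the probability of having any is exponentially small.

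The existence proof has two parts. We first set aside about $n/\log^2n$ equations and find exponentially many well separated positive zeros of the others. Here the treatment of the constant and linear parts of the system is close to the second moment bound in \cite[Proposition 3.1]{MS23}, and the use of concentration to strengthen a weak second moment bound goes back to Frieze \cite{F90}. We then restore the remaining equations and obtain positive points at which $\B y^{q-1}$ is exponentially small. Near such a point, a Lyapunov--Schmidt reduction turns a rescaled form of \eqref{TAVEs} into one scalar equation. We show that, whatever the lower-order terms are, many of these scalar equations change sign.

Section~\ref{Prelim} collects the probabilistic tools. Section~\ref{SecNon} proves nonexistence for $q\le5$. Sections~\ref{SecUnder} and~\ref{SecEx} contain the two parts of the existence proof, and Section~\ref{Conclusion} lists some open questions.

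\medskip
\noindent{\bf Notation}. Throughout, $d=q-1$ is fixed and $n$ is sufficiently large. The letters $c,C$ denote positive constants, which may change from line to line and depend only on $d$ unless stated otherwise. All $O(\cdot)$ and $o(\cdot)$ terms are uniform in the remaining data. ``With high probability'' (w.h.p.) means with probability tending to one as $n\to\infty$. We write $\|\cdot\|$ for Euclidean norms of vectors and operator norms of matrices, $\sigma_m$ for the $m$-th largest singular value, $\Jac F$ for the Jacobian, and $1[\cdot]$ for an indicator. We put ${\bm 1}=(1,\ldots,1)^\top$ and $\omega={\bm 1}/\sqrt n$.

\section{Preliminaries}\label{Prelim}

In this section, we fix the random model and recall the known estimates that we need.

Let $\mathbb S_{d,n}$ be the space of symmetric tensors in $\mathbb T_{d,n}$, with the Frobenius inner product. We write $y^d=y^{\otimes d}$, and $y^{d-1}w$ for the symmetrization of $y^{\otimes(d-1)}\otimes w$.

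\begin{definition}
A tensor is {\it Gaussian} if its entries are independent standard normal variables. A {\it Gaussian system of $l$ forms} is a tuple $X=(g_1,\ldots,g_l)$ of independent standard Gaussian vectors of $\mathbb S_{d,n}$, identified with the map $X(y)=(\langle g_j,y^d\rangle)_{j\le l}$. Its Frobenius norm is denoted by $\|X\|$. For a subspace $V\subset\mathbb S_{d,n}$, the system $X_V$ is obtained by projecting each $g_j$ orthogonally onto $V$.
\end{definition}

These are the Kostlan--Shub--Smale forms. Each has covariance $(y^\top y')^d$, and
$$
\Jac X(y)w=d\,(\langle g_j,y^{d-1}w\rangle)_{j\le l},\qquad \Jac X(y)y=d\,X(y).
$$
If $\B\in\mathbb T_{q,n}$ is Gaussian, then $y\mapsto\B y^{d}$ is a Gaussian system of $n$ forms. On the ball $\|y\|\le2$, the map $X$ and its first two derivatives are bounded by $C\|X\|$. For $l\le n$, the usual net argument improves this bound to $C\sqrt n$, except with probability $e^{-n}$. For $l\le n$ and $d\ge2$, Gaussian concentration gives
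\begin{equation}\label{norm}
\Prob(\|X\|>n^d-1)\le\exp(-n^{2d}/8).
\end{equation}

\begin{theorem}[Gaussian concentration \cite{M91}]\label{Iso}
If $X$ is a standard Gaussian vector and $\mathcal G$ is a closed set, then $\Prob(X\in\mathcal G)\,\Prob(\dist(X,\mathcal G)\ge t)\le e^{-t^2/4}$ for all $t>0$.
\end{theorem}

\begin{theorem}[Rudelson--Vershynin \cite{RV09}]\label{RV}
If $\Gamma$ is an $m\times l$ matrix with independent standard normal entries and $l\ge m$, then
$\Prob\big(\sigma_m(\Gamma)\le t(\sqrt l-\sqrt{m-1})\big)\le(Ct)^{l-m+1}+e^{-cl}$ for all $t>0$.
\end{theorem}

\begin{theorem}[Carbery--Wright \cite{CW01}]\label{CW}
If $Y$ has a log-concave density and $f\ne0$ is a polynomial of degree at most $d$, then
$\Prob\big(|f(Y)|\le t\,(\E f(Y)^2)^{1/2}\big)\le Ct^{1/d}$ for all $t>0$.
\end{theorem}

Finally, let $F$ be a Gaussian system of $n-1$ forms. For a unit vector $y$, the restriction $J_y$ of $\Jac F(y)$ to $y^\perp$ is $\sqrt d$ times a standard Gaussian matrix, and is independent of $F(y)$. The weighted Kac--Rice formula \cite[Chapters 6 and 12]{AW09} states that, for measurable $\Psi\ge0$,
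\begin{equation}\label{KR}
\E\sum_{\|y\|=1,\;F(y)={\bm 0}}\Psi(y,F)
=2d^{(n-1)/2}\int\frac{\E\big[\,|\det J_y|\,\Psi(y,F)\mid F(y)={\bm 0}\big]}{\E|\det J_y|}\,{\rm d}y,
\end{equation}
where ${\rm d}y$ is the uniform probability measure on the sphere.

\section{Nonexistence of solutions for $q\le5$}\label{SecNon}

By \eqref{KR}, a Gaussian system of $n-1$ forms has on average $(d/4)^{(n-1)/2}$ nonnegative unit zeros. This settles $d\le3$. For $d=4$, we use the fact that a typical positive zero forces $\|F(\omega)\|$ to be unusually small.

\begin{proposition}\label{NoZero}
Let $1\le d\le4$. A Gaussian system $F$ of $n-1$ forms has a zero in $\R^n_+\backslash\{{\bm 0}\}$ with probability at most $e^{-cn}$.
\end{proposition}

\begin{proof}
The event $E=\{\|F(\omega)\|^2\ge(1-2^{-9})(n-1)\}$ fails with probability at most $e^{-cn}$. Apply \eqref{KR} with $\Psi=1[y\ge{\bm 0}]\,1[E]$. Since $2d^{(n-1)/2}2^{-n}\le1$, it suffices to show that the integrand has average at most $e^{-cn}$ over the nonnegative part of the sphere.

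A uniform point of that part is $|g|/\|g\|$, with $g$ standard Gaussian. Since $\E|g_1|=\sqrt{2/\pi}>1/2$, the points with $\omega^\top y<1/2$ form a fraction at most $e^{-cn}$, and there the integrand is at most one.

Let $\omega^\top y\ge1/2$. Given $F(y)={\bm 0}$, the entries of $F(\omega)$ are independent and centered, with variance $1-(\omega^\top y)^{2d}\le1-2^{-8}$. So $E$ has conditional probability at most $e^{-cn}$. Up to a constant factor, $|\det J_y|$ is a product of independent variables $\chi_1,\ldots,\chi_{n-1}$, and $\E\chi_j^2\le(1+1/j)(\E\chi_j)^2$. Hence $\E|\det J_y|^2\le n(\E|\det J_y|)^2$. By the Cauchy--Schwarz inequality, the integrand is at most $\sqrt n\,e^{-cn/2}$.
\end{proof}

\begin{theorem}\label{Nonexists}
Let $3\le q\le5$ and let $\B\in\mathbb T_{q,n}$ be Gaussian. With probability at least $1-e^{-cn}$, there is a set $\Theta$ of unit vectors, of normalized measure at least $1-e^{-cn}$, with the following property. For all $2\le p<q$, $\A\in\mathbb T_{p,n}$ and $b\in\Theta$, the set $\SOL(\A,\B,tb)$ is empty for all sufficiently large $t$.
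\end{theorem}

\begin{proof}
Let $\Theta$ consist of the unit vectors $b$ such that $\B y^d\notin\R b$ for all $y\in\R^n_+\backslash\{{\bm 0}\}$. For fixed $b$, the projection of $\B y^d$ onto $b^\perp$ is a Gaussian system of $n-1$ forms. Proposition~\ref{NoZero}, Fubini's theorem and Markov's inequality give the bound on the measure of $\Theta$.

Let $b\in\Theta$, and suppose that $x^r\in\SOL(\A,\B,t_rb)$ with $t_r\to\infty$. Then $\|x^r\|\to\infty$. Project the equation onto $b^\perp$ and divide by $\|x^r\|^d$. Since $p<q$, every limit point $y$ of $|x^r|/\|x^r\|$ satisfies $\B y^d\in\R b$, a contradiction.
\end{proof}

\section{Positive zeros of underdetermined systems}\label{SecUnder}

From now on, $d\ge5$, and
$$
k=\lceil n/\log^2n\rceil,\qquad m=n-k,\qquad\delta=\log^{-4}n,\qquad\gamma=2/\pi.
$$
In this section, we show that $m$ Gaussian forms have exponentially many separated positive zeros. We start with an inequality in one variable, which is where the value five enters. For $2\gamma-1\le R\le1$, put
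$$
\xi_1(R)=R^d-\gamma^d,\quad \xi_2(R)=\xi_1(R)-d\gamma^{d-1}(R-\gamma),\quad
\rho_j(R)=\frac{\xi_j(R)}{\xi_j(1)},\quad\kappa=\frac{\gamma^d}{\xi_2(1)}.
$$
For $R<1$ and $\tau<1$, define
$$
Q(R)=\frac1{1-\rho_1^2}\exp\Big(\frac{2\kappa\rho_2}{1+\rho_2}\Big),\qquad
M(\tau)=\frac2\pi\int_0^{\pi/2}\frac{{\rm d}\phi}{1-\tau\sin\phi}.
$$
Note that $\rho_2\ge0$, that $Q(\gamma)=1$, and that $Q$ increases as $R$ moves away from $\gamma$ in either direction. Also $M(\tau)=(1+\gamma\arcsin\tau)/\sqrt{1-\tau^2}$ for $|\tau|<1$.

\begin{lemma}\label{Numeric}
{\rm(i)} For each $R\in[2\gamma-1,0.97]$, there is $\tau\in[-C,1)$ with $\tau(R-\gamma)\ge0$ and
$$(1-\tau R)^2M(\tau)^2Q(R)\le1.$$
{\rm(ii)} For $R\in[0.97,1)$, it holds that $8(1-R)Q(R)\le0.99$.
\end{lemma}

\begin{proof}
We first reduce to $d=5$. The number $\xi_2(1)$ is the probability that a binomial variable with parameters $d$ and $1-\gamma$ is at least two, so $\kappa$ decreases with $d$. By Taylor's formula,
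$$
\rho_j(R)=\int_\gamma^R(R-s)^{j-1}(s/\gamma)^{d-j}{\rm d}s\Big/\int_\gamma^1(1-s)^{j-1}(s/\gamma)^{d-j}{\rm d}s .
$$
For $R<\gamma$, this shows that $|\rho_j|$ decreases with $d$. For $R>\gamma$, it expresses $\rho_j$ as the mean of the nonincreasing function $1[s\le R]((R-s)/(1-s))^{j-1}$ under a law that increases stochastically with $d$. Thus $Q$ is nonincreasing in $d$, and we may take $d=5$. Then $\xi_1(1)=0.89543\ldots$, $\xi_2(1)=0.59699\ldots$ and $\kappa=0.17515\ldots$.

{\it Case 1: $R\le0.82$.} Put $t=R-\gamma$. If $t\le0$, then $|\rho_1|\le\min\{0.918|t|,0.117\}$ and $\rho_2\le4.33t^2$, so $\log Q\le2.4t^2$. If $t>0$, then $\rho_1/t$ and $\rho_2/t^2$ increase with $t$. Hence so does $(-\log(1-\rho_1^2)+2\kappa\rho_2)/t^2$, whose value at $R=0.82$ is $4.76\ldots$. Thus $\log Q\le4.8t^2$.

Write $M(\tau)=\E(1-\tau S)^{-1}$, where $0\le S\le1$, $\E S=\gamma$ and $\E S^2=1/2$. Set
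$$
(s_0,s_1)=(0,\pi/4)\ \text{ if }t\le0,\qquad (s_0,s_1)=\Big(\frac{\gamma-1/2}{1-\gamma},1\Big)\ \text{ if }t>0 .
$$
In both cases $\E(S-s_0)(S-s_1)=0$, so the law on $\{s_0,s_1\}$ with mean $\gamma$ has the same first two moments as $S$. Take $\tau\le0$ in the first case and $\tau\in[0,1)$ in the second. Interpolate $(1-\tau s)^{-1}$ by a quadratic at $s_0$ and $s_1$, with a double node at the one lying in $(0,1)$. The third derivative has the sign of $\tau$, so the quadratic is an upper bound on $[0,1]$. Choose $\alpha,\beta\in(0,\pi/2)$ with $\gamma=s_0\cos^2\alpha+s_1\sin^2\alpha$ and $R=s_0\cos^2\beta+s_1\sin^2\beta$. We obtain
$$
(1-\tau R)M(\tau)\le(\cos^2\beta+r\sin^2\beta)(\cos^2\alpha+r^{-1}\sin^2\alpha),\qquad r=\frac{1-\tau s_1}{1-\tau s_0}.
$$
The value $r=\tan\alpha/\tan\beta$ is attained by a bounded $\tau$ in the allowed range, and it makes the right-hand side equal to $\cos^2(\beta-\alpha)$. Since $|t|/(s_1-s_0)=|\sin^2\beta-\sin^2\alpha|\le|\sin(\beta-\alpha)|$, we get
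$$(1-\tau R)^2M(\tau)^2\le\exp\big(-2t^2/(s_1-s_0)^2\big).$$
The coefficient $2/(s_1-s_0)^2$ exceeds $3.2$ for $t\le0$ and $5.1$ for $t>0$, as required.

{\it Case 2: $0.82\le R\le0.97$.} On each interval in the table, $K$ is an upper bound for $M(\tau)^2\exp(2\kappa\rho_2/(1+\rho_2))$, which is largest at the right endpoint. The last two columns give endpoint values, rounded up and down, respectively.
\begin{center}
\begin{tabular}{ccccc}\toprule
interval&$\tau$&$K$&$K(1-\tau R)^2$&$1-\rho_1^2$\\\midrule
$[0.82,0.89]$&$0.78$&$7>6.291\times1.108$&$0.9093,\ 0.6546$&$0.9116,\ 0.7431$\\
$[0.89,0.97]$&$0.91$&$20.4>17.37\times1.170$&$0.7373,\ 0.2807$&$0.7431,\ 0.2906$\\\bottomrule
\end{tabular}
\end{center}
The function $1-\rho_1^2-K(1-\tau R)^2$ is concave and is positive at the endpoints. This completes (i).

For (ii), concavity gives $1-\rho_1^2\ge0.29(1-R)/0.03$ on $[0.97,1]$. Hence $8(1-R)Q(R)\le0.24e^\kappa/0.29<0.99$.
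\end{proof}

Next, we choose a measure for the second moment method. Let $y^0$ be uniform on the nonnegative part of the unit sphere, conditioned on
\begin{equation}\label{typical}
|\omega^\top y^0-\sqrt\gamma|\le C/\sqrt n,\qquad\#\{j:y^0_j<\delta/\sqrt n\}\le2\delta n .
\end{equation}
For large $C$, this event has probability at least $1/2$, by Chebyshev's inequality and the representation $|g|/\|g\|$. Let $z$ be the normalized projection of $y^0$ onto $\omega^\perp$, and let $\mu_*$ be the law of
$$y=\sqrt\gamma\,\omega+\sqrt{1-\gamma}\,z.$$
Then $\|y-y^0\|\le C/\sqrt n$.

\begin{lemma}\label{Overlap}
Let $y,y'$ be independent with law $\mu_*$, and let $R=y^\top y'$. Then
$$\E\,Q(R)^{m/2}\le e^{C\sqrt n},\qquad\E\big(Q(R)^{m/2}\,1[R\ge0.97]\big)\le e^{-cn}.$$
\end{lemma}

\begin{proof}
Let $g,g'$ be independent standard Gaussian vectors. Polar coordinates in each plane $(g_j,g_j')$ give $\E\exp(\tau|g|^\top|g'|)=M(\tau)^n$. The three variables
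$$
\|g\|^2+\|g'\|^2,\qquad U=\frac{2\|g\|\|g'\|}{\|g\|^2+\|g'\|^2},\qquad R^0=\frac{|g|^\top|g'|}{\|g\|\|g'\|}
$$
are independent. Integrating out the first yields $\E(1-\tau UR^0)^{-n}=M(\tau)^n$. With probability at least $1/2$, independently of the directions of $g$ and $g'$, we have $U\ge1-C/n$. If in addition both directions satisfy \eqref{typical}, then $UR^0=R+O(n^{-1/2})$.

Fix $R_1\in[2\gamma-1,0.97]$, and take $\tau$ from Lemma~\ref{Numeric}(i) for $R_1$. By Markov's inequality, the probability that $R$ lies beyond $R_1$, as seen from $\gamma$, is at most
$$e^{C\sqrt n}\big((1-\tau R_1)M(\tau)\big)^n\le e^{C\sqrt n}Q(R_1)^{-n/2}.$$

Now let $R_1=\gamma+(1-\gamma)r\ge0.97$. The law of $y^0$ has density at most $2^{n+1}$ with respect to the uniform law on the sphere, under which $\omega^\top y^0$ and $z$ are independent. On the unit sphere of $\R^l$, the cap $\{x_1\ge a\}$ with $a\ge0$ has normalized measure at most $(1-a^2)^{(l-1)/2}$. Since $(1-\gamma)(1-r^2)\le2(1-R_1)$, Lemma~\ref{Numeric}(ii) gives
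$$
\Prob(R\ge R_1)\le e^{C\sqrt n}\big(4(1-\gamma)(1-r^2)\big)^{(n-2)/2}\le e^{C\sqrt n}\big(0.99/Q(R_1)\big)^{(n-2)/2}.
$$
Consequently, for all $s\ge1$,
$$
\Prob(Q(R)\ge s)\le e^{C\sqrt n}s^{-(n-2)/2},\qquad \Prob(Q(R)\ge s,\ R\ge0.97)\le e^{C\sqrt n}(0.99/s)^{(n-2)/2}.
$$
Since $m\le n-3$, integration in $s$ proves both assertions.
\end{proof}

\begin{proposition}\label{Under}
There is $c_0>0$ such that, w.h.p., a Gaussian system $F$ of $m$ forms has at least $e^{c_0n}$ unit zeros $y$, at pairwise distance at least $0.2$, with $\min_jy_j\ge1/(2n)$ and $\sigma_m(\Jac F(y))\ge2$.
\end{proposition}

\begin{proof}
{\it Step 1: approximate zeros.} Call $y$ {\it regular} if $\sigma_m\ge2\sqrt n/\log^3n$ for every matrix obtained from $\Jac F(y)$ by deleting at most $3\delta n$ columns. Fix a unit vector $y$ and a set $I$ of at most $3\delta n$ indices. The restriction of $\Jac F(y)$ to $\{w:w_I={\bm 0},\ w\perp y,\ w\perp\omega\}$ is $\sqrt d$ times a standard Gaussian matrix with at least $m+k/2$ columns. These matrices are jointly independent of the restriction of $F$ to ${\rm span}\{\omega,y\}$. By Theorem~\ref{RV} with $t=8/\log n$, each violates the required bound with probability at most $e^{-k}$. There are $e^{o(k)}$ sets $I$. Hence, given $F$ on ${\rm span}\{\omega,y\}$, the point $y$ is regular with probability at least $1/2$.

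For $y=\sqrt\gamma\,\omega+\sqrt{1-\gamma}\,z$, write
$$F(y)=\gamma^{d/2}F(\omega)+F^{(1)}(y)+F^{(2)}(y),$$
where $F^{(1)}$ is linear in $z$ and $F^{(2)}$ collects the terms of higher degree in $z$. The three parts are independent. The entries of $F^{(1)}+F^{(2)}$ have covariance $\xi_1(y^\top y')$, and those of $F^{(2)}$ have covariance $\xi_2(y^\top y')$. Condition on a value of $F(\omega)$ with $\|F(\omega)\|^2\le m$; this inequality has probability at least $1/2$. After an orthogonal change of the equations, $\gamma^{d/2}F(\omega)=(a,0,\ldots,0)^\top$ with $a\ge0$ and $a^2\le\kappa m\,\xi_2(1)$.

Let $E_y$ be the event that $y$ is regular and
$$
|F_1^{(1)}(y)|\le1,\qquad|a+F_1^{(2)}(y)|\le1,\qquad|F_j(y)|\le n^{-1/4}\quad(2\le j\le m).
$$
On $E_y$ we have $\|F(y)\|\le2n^{1/4}$. With $\theta=2n^{-1/4}/\sqrt{2\pi\xi_1(1)}$ and $\rho_j=\rho_j(y^\top y')$,
\begin{align*}
\Prob(E_y)&\ge e^{-C\sqrt n}\,\theta^{m-1}\exp\Big(-\frac{a^2}{2\xi_2(1)}\Big),\\
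\Prob(E_y\cap E_{y'})&\le e^{C\sqrt n}\,\theta^{2(m-1)}(1-\rho_1^2)^{-m/2}\exp\Big(-\frac{a^2}{\xi_2(1)(1+\rho_2)}\Big).
\end{align*}
The second line uses the maximum of the joint density of $F_j(y),F_j(y')$ for $j\ge2$, and the Gaussian tail bound for $F_1^{(2)}(y)+F_1^{(2)}(y')$. Hence
$$\Prob(E_y\cap E_{y'})\le e^{C\sqrt n}Q(y^\top y')^{m/2}\,\Prob(E_y)\Prob(E_{y'}).$$

Consider the random measure $1[E_y]\,\Prob(E_y)^{-1}\mu_*({\rm d}y)$. By Lemma~\ref{Overlap} and the Paley--Zygmund inequality, its mass is at least $1/2$ with probability at least $e^{-C\sqrt n}$. By Lemma~\ref{Overlap} and Markov's inequality, its product with itself gives mass at most $e^{-cn}$ to $\{y^\top y'\ge0.97\}$, except with probability $e^{-cn}$. When both properties hold, sample $\lceil e^{c_0n}\rceil$ independent points from the normalized measure. For small $c_0$, all their pairwise inner products are below $0.97$ with positive probability.

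Let $\mathcal G$ be the closed set of systems having $\lceil e^{c_0n}\rceil$ regular points in the support of $\mu_*$, with pairwise inner products at most $0.97$ and with $\|F(y)\|\le2n^{1/4}$. We have shown that $\Prob(F\in\mathcal G)\ge e^{-C\sqrt n}$. By Theorem~\ref{Iso}, w.h.p.\ $\dist(F,\mathcal G)\le n^{0.3}$.

{\it Step 2: exact zeros.} Assume this, and that the first two derivatives of $F$ are bounded by $C\sqrt n$ on $\|y\|\le2$. Let $y$ be one of the points of a nearest system in $\mathcal G$. Take a nonnegative unit vector $y^0$ satisfying \eqref{typical} with $\|y-y^0\|\le C/\sqrt n$, and put $\bar y=y^0+{\bm 1}/n$. Then $\|F(\bar y)\|\le Cn^{0.3}$. Let $x$ minimize
$$\|F(x)\|+n^{0.4}\|x-\bar y\|\qquad\text{subject to }x\ge{\bm 1}/n.$$
Comparison with $\bar y$ gives $\|x-\bar y\|\le Cn^{-0.1}$. By \eqref{typical}, the active set $I=\{j:x_j=1/n\}$ has at most $2\delta n+Cn^{0.8}/\delta^2\le3\delta n$ elements. By regularity, the matrix $\Jac F(x)$ without the columns in $I$ has
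$$\sigma_m\ge2\sqrt n/\log^3n-Cn^{0.4}\ge\sqrt n/\log^3n .$$
Thus there is $w$ with $w_I={\bm 0}$, $\Jac F(x)w=-F(x)$ and $\|w\|\le\|F(x)\|\log^3n/\sqrt n$. If $F(x)\ne{\bm 0}$, then $w$ is a feasible direction of strict descent. Therefore $F(x)={\bm 0}$. Since $\sqrt{2-2\times0.97}>0.2$, the points $x/\|x\|$ have all the stated properties.
\end{proof}

\section{Existence of solutions for $q\ge6$}\label{SecEx}

In this section, we pass from Proposition~\ref{Under} to the full system with arbitrary lower-order terms. We first prove two deterministic lemmas, then study the points where all $n$ forms are exponentially small, and finally prove the existence theorem.

\subsection{Large separated sets}

Call a set of unit vectors {\it separated} if its pairwise distances are at least $0.1$.

\begin{lemma}\label{Spread}
Fix $c_1>0$, and let $\{y_i\}$ be a separated set of at least $e^{c_1n}$ points. There are an orthogonal projection $\Pi$ and a probability vector $(\alpha_i)$ such that $\alpha_i\le2e^{-c_1n/2}$, $\|\Pi y_i\|\ge0.04$ whenever $\alpha_i>0$, and
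\begin{equation}\label{subg}
\sum_i\alpha_i\exp(w^\top\Pi y_i)\le2\exp\Big(\frac{\|w\|^2}{2c_1n}\Big),\qquad\forall\,w\in\R^n.
\end{equation}
\end{lemma}

\begin{proof}
Let $a$ maximize $\Phi(a)=\sum_i\exp(-c_1n\|y_i-a\|^2/2)$ over $\R^n$, and let $\Pi$ project onto $a^\perp$. Let $\alpha_i$ be the $i$-th summand divided by $\Phi(a)$. Then $\alpha_i\le1/\Phi({\bm 0})\le e^{-c_1n/2}$. The inequality $\Phi(a+\Pi w/(c_1n))\le\Phi(a)$ gives \eqref{subg} without the leading factor $2$. By separation, at most two points satisfy $\|\Pi y_i\|<0.04$. Set their weights to zero and renormalize.
\end{proof}

\begin{lemma}\label{Generic}
There is $c_d>0$ with the following property. For every $c_1>0$ there is $c_2>0$ such that, if $V\subset\mathbb S_{d,n}$ is a subspace with $\dim V\le c_2n^{d-1}$, then every separated set of at least $e^{c_1n}$ points contains a point $y$ with
\begin{equation}\label{generic}
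\dist(y^{d-1}w,V)\ge c_d\|y\|^{d-1}\|w\|,\qquad\forall\,w\in\R^n.
\end{equation}
\end{lemma}

\begin{proof}
Take $\Pi$ and $(\alpha_i)$ from Lemma~\ref{Spread}, discard the points of weight zero, and put $z_i=\Pi y_i$. We use the identity
\begin{equation}\label{inner}
\langle z^{d-1}v,y^{d-1}w\rangle=\tfrac1d\,(z^\top y)^{d-2}\,v^\top\big((z^\top y)I+(d-1)yz^\top\big)w .
\end{equation}
For $(y,z)=(y_i,z_i)$, we have $z^\top y\ge0.04^2$, so the matrix in \eqref{inner} has an inverse of bounded norm. Hence there is $c_d>0$ such that, for any unit vector $w_i$, some unit vector $v_i$ satisfies $\langle T_i,y_i^{d-1}w_i\rangle\ge2c_d$, where $T_i=z_i^{d-1}v_i$.

Suppose that \eqref{generic} fails at each $y_i$ for a unit vector $w_i$. Since $\|T_i\|\le1$, the projection of $T_i$ onto $V$ then has norm at least $c_d$. On the other hand, \eqref{inner} gives
$$|\langle T_i,T_j\rangle|\le|z_i^\top z_j|^{d-1}+|z_i^\top z_j|^{d-2}|v_i^\top z_j|.$$
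By \eqref{subg}, the operator $\Sigma=\sum_i\alpha_iT_i\otimes T_i$ satisfies
$$\|\Sigma\|_{\rm Frob}^2=\sum_{i,j}\alpha_i\alpha_j\langle T_i,T_j\rangle^2\le C_1n^{-(d-1)},$$
where $C_1$ depends on $c_1$ and $d$. Taking the trace of $\Sigma$ over $V$ gives $c_d^2\le\sqrt{\dim V}\,\|\Sigma\|_{\rm Frob}\le\sqrt{C_1c_2}$, which is false for small $c_2$.
\end{proof}

We say that a nonzero vector $y$ is {\it $V$-generic} if it satisfies \eqref{generic}.

\subsection{Approximate zeros of the full system}

Put $\varrho=n^{-8d}$ and $\eta=n^{-12d}$. We realize a Gaussian system of $n$ forms as
$$F=(H,G),\qquad H=\sqrt{1-\eta^2}\,H_0+\eta H_1,$$
where $H_0,H_1,G$ are independent Gaussian systems of $m$, $m$ and $k$ forms. By \eqref{norm}, w.h.p.\ all three have norm at most $n^d$. Fix such an $H_0$ that satisfies Proposition~\ref{Under}, with zeros $y_i$. Take $\Pi$ and $(\alpha_i)$ from Lemma~\ref{Spread} with $c_1=c_0$, and discard the zeros of weight zero. Set
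$$\lambda=e^{-c_0n/3000},\qquad\eps=\lambda^{100}.$$
Then $\alpha_i\le\eps^{10}$. Since $k\log n=o(n)$, every factor $n^{Ck}$ is $e^{o(n)}$, and so is negligible against any fixed power of $\lambda$.

Let $J_i=\sqrt{1-\eta^2}\,\Jac H_0(y_i)$. Its pseudoinverse satisfies $\|J_i^+\|\le1$. Fix a centered cube of side $\varrho/n$ in the $k$-dimensional space $\ker J_i$, and let ${\rm d}s$ be its uniform probability measure. The {\it cell} $\Omega_i$ consists of the points
$$y=y_i+s+J_i^+x,\qquad s\text{ in the cube},\quad x\in\R^m,\quad\|x\|\le\varrho .$$
Let $\Omega$ be the union of the cells. Points of $\Omega$ have norm $1+o(1)$ and coordinates at least $1/(3n)$. The directions of points in different cells are separated. If $\|H_1\|\le n^d$, then on $\Omega_i$,
\begin{equation}\label{linear}
H(y)=x+\eta H_1(y_i)+O(\eta n^{-3d}),\qquad\Jac H(y)=J_i+O(n^{-7d}).
\end{equation}
Let $\mu_0$ be the measure equal to $\alpha_i(2\eps^2)^{-m}\,{\rm d}s\,{\rm d}x$ on $\Omega_i$, and define
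$$
\mu=1[\|H(y)\|_\infty\le\eps^2]\,\mu_0,\qquad\nu_0=(2\eps)^{-k}\,1[\|G(y)\|_\infty\le\eps]\,\mu .
$$
By \eqref{linear}, for fixed $s$ the map $x\mapsto H(y)$ is injective, has Jacobian determinant $1+o(1)$, and covers $[-\eps^2,\eps^2]^m$. Thus, if $\|H_1\|\le n^d$,
\begin{equation}\label{marginal}
\text{the $s$-marginal of $\mu$ on $\Omega_i$ is }(1+o(1))\,\alpha_i\,{\rm d}s .
\end{equation}

For a polynomial map $u:\R^n\to\R^n$ of degree less than $d$, let $\|u\|$ be the Euclidean norm of its monomial coefficients. Let $\mathscr E$ be the space of such maps that are even in each variable. Since $d\ge5$,
$$N:=\dim\mathscr E=O\big(n^{1+\lfloor(d-1)/2\rfloor}\big)=O(n^{d-2}).$$
The unit sphere of $\mathscr E$ has an $\eps$-net of at most $(3/\eps)^N$ points. The next lemma gives probabilities small enough to be summed over this net.

\begin{lemma}\label{Iterate}
Let $X$ be a Gaussian system, $\Lambda$ a deterministic finite measure on $\Omega$, and $t>0$. For $y\in\Omega$, let $U_y\subset\mathbb S_{d,n}$ be a deterministic subspace of dimension at most $k+1$, and let $E_y$ be an event determined by $X_{U_y}$, both measurable in $y$. Suppose that, for every subspace $V$ and every value of $X_V$ with $\|X_V\|\le n^d$,
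\begin{equation}\label{onestep}
\int_{\{y\text{ is $V$-generic}\}}\Prob(E_y\mid X_V)\,\Lambda({\rm d}y)\le t\lambda^{1/(5d)}.
\end{equation}
Then the random measure $\Lambda_X=1[E_y]\,\Lambda$ satisfies
$$\Prob\Big(\|X\|\le n^d,\ \max_i\Lambda_X(\Omega_i)\le\eps,\ \Lambda_X(\Omega)\ge t+\sqrt\eps\Big)\le\eps^{2N}.$$
\end{lemma}

\begin{proof}
Let $L=1000dN$. Call $(y^{(1)},\ldots,y^{(L)})\in\Omega^L$ admissible if each $y^{(l)}$ is generic for $V_l=\sum_{j<l}U_{y^{(j)}}$. We have $\dim V_l\le L(k+1)=o(n^{d-1})$. By Lemma~\ref{Generic}, at most $\eps^{-1/2}$ cells contain a point that is not $V_l$-generic. So, on the event in question, the admissible tuples have $\Lambda_X^{\otimes L}$-measure at least $t^L$. Hence $t^L$ times its probability is at most
$$
\int_{\rm admissible}\E\prod_{l=1}^L1[E_{y^{(l)}}]\,1[\|X_{V_l}\|\le n^d]\ {\rm d}\Lambda^{\otimes L}.
$$
All factors except $1[E_{y^{(L)}}]$ are determined by $X_{V_L}$. Condition on $X_{V_L}$ and integrate out $y^{(L)}$ by \eqref{onestep}; then treat $y^{(L-1)}$ in the same way, and so on. The result is at most $t^L\lambda^{L/(5d)}=t^L\eps^{2N}$.
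\end{proof}

\begin{lemma}\label{Small}
W.h.p., $\mu\{y:\|u(y)\|\le\lambda\}\le2\lambda^{1/(2d)}$ for all $u\in\mathscr E$ with $\|u\|=1$.
\end{lemma}

\begin{proof}
Fix $u$ in the net. We apply Lemma~\ref{Iterate} with $X=H_1$, $\Lambda=1[\|u(y)\|\le2\lambda]\,\mu_0$, $U_y=\R y^d$, $E_y=\{\|H(y)\|_\infty\le\eps^2\}$ and $t=\lambda^{1/(2d)}$.

Let $\Omega_i$ contain a $V$-generic point, and put $v_i=\dist(y_i^d,V)$. Then $v_i\ge c$, and $\dist(y^d,V)=v_i(1+O(\varrho))$ on $\Omega_i$. Given $X_V$ with $\|X_V\|\le n^d$, the vector $H(y)$ is Gaussian with covariance $\eta^2\dist(y^d,V)^2I$. As in \eqref{linear}, its mean is $x+\eta X_V(y_i)+O(\eta n^{-3d})$. Therefore its density on $[-\eps^2,\eps^2]^m$ is at most $C\varphi_i(x)$, where $\varphi_i$ is the Gaussian density with mean $-\eta X_V(y_i)$ and covariance $(1+1/n)\eta^2v_i^2I$. Here we used $\|a+e\|^2\ge(1-\frac1{3n})\|a\|^2-3n\|e\|^2$.

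Thus the contribution of $\Omega_i$ to \eqref{onestep} is at most $C\alpha_i\Prob(\|u(Y)\|\le2\lambda)$, where $Y=y_i+s+J_i^+x$, with $s$ uniform in the cube and $x$ independent of density $\varphi_i$. We can write $Y=\bar y+P\zeta$, where $\|\bar y\|\le2$, $\|P^{-1}\|\le n^C$, and the coordinates of $\zeta$ are independent, each standard normal or uniform on $[-1,1]$. Expansion in products of the corresponding orthonormal polynomials shows that $\|u\|^2\le n^C\,\E\|u(Y)\|^2$. Theorem~\ref{CW}, applied to the component of $u$ with the largest second moment, gives $\Prob(\|u(Y)\|\le2\lambda)\le n^C\lambda^{1/d}$. This proves \eqref{onestep}.

By \eqref{marginal}, $\mu(\Omega_i)\le\eps$ when $\|H_1\|\le n^d$. So, w.h.p., $\mu\{\|u(y)\|\le2\lambda\}\le2t$ for all $u$ in the net. Replacing an arbitrary unit $u$ by a nearest net point changes $u(y)$ by at most $n^C\eps\le\lambda$.
\end{proof}

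We now also fix $H_1$, with $\|H_1\|\le n^d$ and satisfying Lemma~\ref{Small}. Then $\mu$ is deterministic, and only $G$ is random.

To show that $\nu_0$ is not too small, we reweight it. For $y\in\Omega$, put
$$
G^\flat(y)=G(y)-G(\Pi y),\qquad v_y=\|\Pi y\|^{2d},\qquad
W_y=(2\pi v_y)^{k/2}\exp\Big(\frac{\min\{\|G^\flat(y)\|^2,4k\}}{2v_y}\Big),
$$
and let $\nu=W_y\,\nu_0$. Since $c\le v_y\le2$, we have $W_y\le C^k$.

\begin{lemma}\label{Mass}
It holds that $\E\sum_i\nu_0(\Omega_i)^2\le\eps^8$. W.h.p., $\max_i\nu_0(\Omega_i)\le\eps^2$ and $3/4\le\nu(\Omega)\le2$.
\end{lemma}

\begin{proof}
For $y,y'\in\Omega$, let $\vartheta=\dist(y',\R y)$. The joint density of $G_j(y),G_j(y')$ is at most $C/\vartheta$, and each marginal density is at most $C$. Hence
\begin{equation}\label{pair}
(2\eps)^{-2k}\,\Prob\big(\|G(y)\|_\infty\le\eps,\ \|G(y')\|_\infty\le\eps\big)\le C^k\max\{\eps,\vartheta\}^{-k}.
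\end{equation}
If $y'\in\Omega_i$ and $\vartheta\le r$, then the $s$-coordinate of $y'$ lies within distance $r$ of a line in $\ker J_i$ determined by $y$. By \eqref{marginal}, such $y'$ have $\mu$-measure at most $\alpha_in^{Ck}r^{k-1}$. Summation over dyadic $r\ge\eps$ gives
$$\E\sum_i\nu_0(\Omega_i)^2\le e^{o(n)}\eps^{-1}\sum_i\alpha_i^2\le\eps^8.$$
The bound on $\max_i\nu_0(\Omega_i)$ follows from Markov's inequality.

The Gaussian fields $G^\flat$ and $G\circ\Pi$ are uncorrelated, hence independent. Given $G^\flat$, the vector $G(y)$ has mean $G^\flat(y)$ and covariance $v_yI$. Let $Z_y=W_y(2\eps)^{-k}1[\|G(y)\|_\infty\le\eps]$. Then $\E(Z_y\mid G^\flat)\le1+o(1)$ always, and $\E(Z_y\mid G^\flat)=1+o(1)$ when $\|G^\flat(y)\|^2\le4k$. The latter holds with probability $1-o(1)$, because the entries of $G^\flat(y)$ are independent with variance at most $2$. Thus $\E\nu(\Omega)\to1$.

Let $y\in\Omega_i$ and $y'\in\Omega_j$ with $i\ne j$. Given $G^\flat$, corresponding entries of $G(y)$ and $G(y')$ have correlation $\rho=(y^\top\Pi y')^d/\sqrt{v_yv_{y'}}$. The inverse of their correlation matrix is at least $(1+|\rho|)^{-1}I$. For $|\rho|\le1/2$, the formula for the joint density therefore gives
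$$\E Z_yZ_{y'}\le(1+o(1))(1-\rho^2)^{-k/2}\exp\big(2k|\rho|(v_y^{-1}+v_{y'}^{-1})\big)\le(1+o(1))e^{Ck|\rho|}.$$
For $|\rho|>1/2$, the last bound follows from \eqref{pair}, since $\vartheta\ge c$. Moreover, $k|\rho|\le Ck(y_i^\top\Pi y_j)^2+o(1)$. By \eqref{subg} and $k=o(n)$,
$$\sum_{i,j}\alpha_i\alpha_j\exp\big(Ck(y_i^\top\Pi y_j)^2\big)\to1 .$$
Pairs in the same cell contribute at most $C^k\eps^8$. Hence $\E\nu(\Omega)^2\le1+o(1)$, and $\nu(\Omega)\to1$ in probability.
\end{proof}

Next, we introduce the scalar that governs solvability near $y\in\Omega$. By \eqref{linear} and $\Jac H(y)y=dH(y)$, the restriction of $\Jac H(y)$ to $y^\perp$ has $\sigma_m\ge1/2$. Its kernel $T_y$ has dimension $k-1$, and we fix an orthonormal basis of it. For $v=(v',v'')\in\R^m\times\R^k$, let $w_y(v')\in y^\perp$ be the solution of $\Jac H(y)w=v'$ of least norm. Define the linear forms
$$
\Delta_y(v)=\det\big[\,\Jac G(y)|_{T_y},\ v''-\Jac G(y)w_y(v')\,\big],\qquad
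\ell_y(v)=\eps^{-1}\Delta_y({\bm 0},G(y))\,\Delta_y(v).
$$
The form $\Delta_y$ vanishes on $\Jac F(y)(y^\perp)$, and it depends on $G$ only through the restriction of $\Jac G(y)$ to $y^\perp$. Since the determinant has size $k$,
\begin{equation}\label{Deltabound}
|\Delta_y(v)|\le e^{o(n)}\|v\|\qquad\text{whenever }\|G\|\le n^d .
\end{equation}
The following two lemmas show that $\ell_y(u(y))$ is rarely very small, while its integral is much smaller still. It must therefore take both signs.

\begin{lemma}\label{Nondeg}
W.h.p., $\nu_0\{y:|\ell_y(u(y))|\le\lambda^3\}\le2\lambda^{1/(4d)}$ for all $u\in\mathscr E$ with $\|u\|=1$.
\end{lemma}

\begin{proof}
Fix $u$ in the net. Write $u(y)=(v',v'')$ and $w=w_y(v')$. Let $E_y$ be the event that $\|G(y)\|_\infty\le\eps$, that $\|\Jac G(y)w\|\le n^{2d}\|w\|$, and that
\begin{equation}\label{bad}
|\Delta_y({\bm 0},G(y))|\le\lambda\eps\qquad\text{or}\qquad|\Delta_y(u(y))|\le2\lambda^2 .
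\end{equation}
The second requirement is automatic when $\|G\|\le n^d$. We apply Lemma~\ref{Iterate} with $X=G$, $\Lambda=(2\eps)^{-k}\mu$, $U_y=\{y^{d-1}a:a\in\R y+\R w+T_y\}$ and $t=\lambda^{1/(4d)}$.

Let $y$ be $V$-generic. Given $G_V$, the rows of $\Jac G(y)$ are independent Gaussian vectors with covariance at least $c^2I$. So, in law, $\Jac G(y)$ is the sum of $c$ times a standard Gaussian matrix and an independent matrix, on which we also condition. The vectors $y$, $w$ and the basis vectors of $T_y$ are mutually orthogonal. Hence $G(y)$, the vector $\zeta=v''-\Jac G(y)w$, and the columns of $\Jac G(y)|_{T_y}$ are now independent. In particular,
$$\Prob(\|G(y)\|_\infty\le r)\le(Cr)^k,\qquad\forall\,r>0.$$
For a fixed $a\ne{\bm 0}$, the number $|\det[\Jac G(y)|_{T_y},a]|/\|a\|$ is the product of the distances of the successive columns from the span of $a$ and the preceding columns. Each distance has conditional moment of order $-1/2$ at most $C$. Thus
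\begin{equation}\label{detsmall}
\Prob\big(|\det[\Jac G(y)|_{T_y},a]|\le2\lambda^{1/2}\|a\|\big)\le C^k\lambda^{1/4}.
\end{equation}

Suppose that $\|u(y)\|>\lambda$. If $\|w\|\ge\lambda^{5/4}$, then $\Prob(\|\zeta\|\le\lambda^{3/2})\le C\lambda^{1/4}$. Otherwise $\|v'\|\le n^C\lambda^{5/4}$, so $\|v''\|\ge\lambda/2$, and $\|\zeta\|>\lambda^{3/2}$ on $E_y$. Also, $\Prob(\|G(y)\|\le\lambda^{1/2}\eps)\le(C\eps)^k\lambda^{1/2}$. Outside these small events, apply \eqref{detsmall} with $a=G(y)$ and with $a=\zeta$. By independence,
$$\Prob(E_y\mid G_V)\le(C\eps)^k\lambda^{1/4}.$$
If $\|u(y)\|\le\lambda$, we still have the bound $(C\eps)^k$. By Lemma~\ref{Small}, the integral in \eqref{onestep} is therefore at most $C^k\lambda^{1/(2d)}\le t\lambda^{1/(5d)}$.

Lemma~\ref{Mass} supplies the bound on the mass of each cell. So, w.h.p., the set where \eqref{bad} holds has $\nu_0$-measure at most $2t$ for every $u$ in the net. For an arbitrary unit $u$, by \eqref{Deltabound}, the inequality $|\ell_y(u(y))|\le\lambda^3$ implies \eqref{bad} for a nearest net point.
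\end{proof}

\begin{lemma}\label{Cancel}
W.h.p., $\big|\int\ell_y(u(y))\,\nu({\rm d}y)\big|\le\eps^{1/3}$ for all $u\in\mathscr E$ with $\|u\|=1$.
\end{lemma}

\begin{proof}
The integral is linear in $u$, and $N\le n^C$. By Markov's inequality applied to an orthonormal basis, it suffices to show, for a fixed unit $u$, that
\begin{equation}\label{square}
\E\Big[1[\|G\|\le n^d]\Big(\int\ell_y(u(y))\,\nu({\rm d}y)\Big)^2\Big]\le e^{o(n)}\eps .
\end{equation}
Expand the square as the integral of $W_yW_{y'}K_{y,y'}$ against $\mu\otimes\mu$, where
$$K_{y,y'}=(2\eps)^{-2k}\,1[\|G(y)\|_\infty\le\eps]\,1[\|G(y')\|_\infty\le\eps]\,\ell_y(u(y))\,\ell_{y'}(u(y')).$$
By \eqref{Deltabound} and Lemma~\ref{Mass}, pairs in the same cell contribute at most $e^{o(n)}\eps^8$.

Let $y,y'$ lie in different cells. Choose $a\perp y'$ with $a^\top y=1$ and $\|a\|\le C$, and put
$$\psi(x)=(a^\top x)^{d-1}\Big(\frac{d\,y}{\|y\|^2}-(d-1)a\Big)^{\!\top}x .$$
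This form has bounded Frobenius norm. It satisfies $\psi(y)=1$, $\nabla\psi(y)\in\R y$, $\psi(y')=0$ and $\nabla\psi(y')={\bm 0}$. The map $\iota G=G-2G(y)\psi$ is a linear involution, so it preserves Lebesgue measure. It reverses the sign of $G(y)$, and it preserves $\Jac G(y)|_{y^\perp}$, $G(y')$ and $\Jac G(y')$. Hence it reverses the sign of $K_{y,y'}$.

Where $K_{y,y'}\ne0$, we have $\|\iota G-G\|\le C\sqrt k\,\eps$. There, on the $\iota$-invariant set $\{\max(\|G\|,\|\iota G\|)\le n^d\}$, the product of $W_yW_{y'}$ and the Gaussian density of $G$ changes under $\iota$ by a factor $1+O(n^C\eps)$. By \eqref{pair} and \eqref{Deltabound}, the expectation of $W_yW_{y'}K_{y,y'}$ over this set is at most $e^{o(n)}\eps$ in absolute value. On the rest of $\{\|G\|\le n^d\}$, the inequality $K_{y,y'}\ne0$ forces $\|G\|>n^d-1$. By \eqref{norm}, this part contributes at most $e^{o(n)}\eps^{-2k}\exp(-n^{2d}/8)\le\eps$. This proves \eqref{square}.
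\end{proof}

So far, we have used only maps that are even in each variable. General maps are reduced to these by the freedom to choose the signs of the unknown. A {\it sign matrix} is a diagonal matrix with diagonal entries $\pm1$.

\begin{proposition}\label{Signs}
W.h.p., the following holds for every polynomial map $u$ of degree less than $d$ with $\|u\|=1$. At least $\lambda^{-1}$ cells contain a point $y$ such that, for some sign matrix $D$,
\begin{equation}\label{good}
\|H(y)\|_\infty\le\eps^2,\qquad\|G(y)\|_\infty\le\eps,\qquad\ell_y(u(Dy))\le-\lambda^9 .
\end{equation}
\end{proposition}

\begin{proof}
Assume $\|G\|\le n^d$ and the conclusions of Lemmas~\ref{Mass}--\ref{Cancel}. First let $u\in\mathscr E$. By Lemmas~\ref{Mass} and~\ref{Nondeg}, $\int|\ell_y(u(y))|\,{\rm d}\nu\ge\lambda^3/2$. By Lemma~\ref{Cancel}, the negative part has integral at least $\lambda^3/5$. In view of \eqref{Deltabound}, the set $\{\ell_y(u(y))\le-\lambda^4\}$ has $\nu$-measure at least $\lambda^4$. Since $\nu(\Omega_i)\le\eps$, at least $\lambda^{-1}$ cells contain a point satisfying the first two inequalities in \eqref{good} and $\ell_y(u(y))\le-\lambda^4$.

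For general $u$, write $u(x)=\sum_Sx^Su_S(x)$, where $S$ runs over sets of fewer than $d$ indices, $x^S=\prod_{j\in S}x_j$ and $u_S\in\mathscr E$. Then $\sum_S\|u_S\|^2=1$. If $\|u_\emptyset\|\ge\lambda^5$, take the points obtained for $u_\emptyset/\|u_\emptyset\|$. The average of $\ell_y(u(Dy))$ over all $D$ is $\ell_y(u_\emptyset(y))\le-\lambda^9$.

Otherwise, $\|u_S\|\ge n^{-d}$ for some $S\ne\emptyset$, and we take the points obtained for $u_S/\|u_S\|$. The average over those $D$ with $\prod_{j\in S}D_{jj}=1$ is
$$\ell_y(u_\emptyset(y))+y^S\ell_y(u_S(y))\le e^{o(n)}\lambda^5-(3n)^{-d}n^{-d}\lambda^4\le-\lambda^9 .$$
In both cases, some $D$ satisfies \eqref{good}.
\end{proof}

\subsection{The existence theorem}

We can now prove our main result.

\begin{theorem}\label{Exists}
Let $q\ge6$ be fixed, and let $\B\in\mathbb T_{q,n}$ be Gaussian. There is $c>0$ such that the following holds with probability tending to one as $n\to\infty$. For every polynomial map $u:\R^n\to\R^n$ of degree at most $q-2$, the solution set of
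\begin{equation}\label{general}
\B|x|^{q-1}+u(x)={\bm 0}
\end{equation}
is nonempty and compact. If $u$ is not identically zero, there are at least $e^{cn}$ solutions for which the vectors $|x|$ are positive and pairwise nonproportional. In particular, $\SOL(\A,\B,b)$ is nonempty and compact for all $2\le p<q$, $\A\in\mathbb T_{p,n}$ and $b\in\R^n$.
\end{theorem}

\begin{proof}
Realize $F(y)=\B y^d$ as above, and assume $\|G\|\le n^d$ and the conclusion of Proposition~\ref{Signs}. Almost surely the resultant of $F$ is nonzero, so $F$ vanishes only at the origin. Then $\|F(|x|)\|$ is at least a positive multiple of $\|x\|^d$, and the solution set of \eqref{general} is compact. If $u$ is identically zero, it contains the origin.

Let $u\ne0$. Put $u_t(x)=t^du(x/t)$ for $t>0$, and $u_0=0$. Since $\deg u<d$, the norm $\|u_t\|$ increases continuously from $0$ to $\infty$. Choose $t_1$ with $\|u_{t_1}\|=\lambda^{40}$. Apply Proposition~\ref{Signs} to $\lambda^{-40}u_{t_1}$, take one of the resulting pairs $(y,D)$, and put $v=\lambda^{-40}u_{t_1}(Dy)$. Then $\|v\|\le n^C$. By \eqref{Deltabound} and \eqref{good}, after changing the sign of $\Delta_y$ if necessary,
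\begin{equation}\label{opposite}
\Delta_y(v)\ge\lambda^{10},\qquad\Delta_y({\bm 0},G(y))\le-\eps\lambda^{10}=-\lambda^{110}.
\end{equation}

For $0\le t\le t_1$, consider the auxiliary equation
\begin{equation}\label{aux}
F(y+w)+u_t(D(y+w))+av={\bm 0},\qquad(w,a)\in y^\perp\times\R .
\end{equation}
Let $\mathcal L(w,a)=\Jac F(y)w+av$. To invert $\mathcal L$, one solves the first $m$ equations with the map $w_y$, whose norm is at most $2$. There remains a $k\times k$ system with entries bounded by $n^C$ and determinant $\pm\Delta_y(v)$. By Cramer's rule, $\|\mathcal L^{-1}\|\le n^{Ck}\lambda^{-10}\le\lambda^{-11}$. Equation \eqref{aux} reads
\begin{equation}\label{fixed}
\mathcal L(w,a)=-F(y)-u_t(Dy)-r_t(w),
\end{equation}
where $r_t({\bm 0})={\bm 0}$ and $\|\Jac r_t(w)\|\le n^C(\|w\|+\|u_t\|)$ for $\|w\|\le1$. Also $\|F(y)+u_t(Dy)\|\le n^C\lambda^{40}$. Thus $\mathcal L^{-1}$ applied to the right-hand side is a contraction, with constant at most $1/2$, of the ball of radius $\lambda^{28}$ into itself. Its fixed point $(w(t),a(t))$ depends continuously on $t$. Applying $\Delta_y$ to \eqref{fixed} gives
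$$a(t)\Delta_y(v)=-\Delta_y(F(y))-\Delta_y(u_t(Dy))-\Delta_y(r_t(w(t))).$$

At $t=0$, we have $\|w(0)\|\le2\lambda^{-11}\|F(y)\|\le\lambda^{88}$, so $\|r_0(w(0))\|\le n^C\lambda^{176}$. Since $\|H(y)\|_\infty\le\lambda^{200}$, it follows from \eqref{Deltabound} and \eqref{opposite} that
$$a(0)\Delta_y(v)\ge\lambda^{110}-e^{o(n)}(\lambda^{200}+\lambda^{176})>0 .$$
At $t=t_1$, we have $u_{t_1}(Dy)=\lambda^{40}v$ and $\|r_{t_1}(w(t_1))\|\le n^C\lambda^{56}$, so
$$a(t_1)\Delta_y(v)\le-\lambda^{50}+e^{o(n)}(\lambda^{100}+\lambda^{56})<0 .$$
Hence $a(t)=0$ for some $t\in(0,t_1)$. The vector $y+w(t)$ is positive, because $y\ge{\bm 1}/(3n)$. So $x=D(y+w(t))/t$ satisfies $|x|=(y+w(t))/t$, and dividing \eqref{aux} by $t^d$ shows that $x$ solves \eqref{general}. Different cells give different directions of $|x|$, and at least $\lambda^{-1}$ cells are available. The last assertion is the case $u(x)=\A x^{p-1}-b$.
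\end{proof}

Setting one variable equal to $1$ in a Gaussian system of $n-1$ forms gives a square Kostlan--Shub--Smale system. Apply Theorem~\ref{Exists} with the constant map $u=(0,\ldots,0,1)^\top$ and drop the last equation. Together with Proposition~\ref{NoZero}, this yields the following corollary.

\begin{corollary}\label{Positive}
Fix $d\ge1$, and consider $n$ independent Kostlan--Shub--Smale polynomials of degree $d$ in $n$ unknowns. If $d\le4$, they have a common nonnegative zero with probability at most $e^{-cn}$ for large $n$. If $d\ge5$, then w.h.p.\ they have at least $e^{cn}$ common positive zeros.
\end{corollary}

\begin{remark}
In Theorem~\ref{Exists}, the lower-order terms cannot be replaced by arbitrary polynomials in $|x|$. The equation $\B(|x|+{\bm 1})^{q-1}={\bm 0}$ has the same leading term, and almost surely it has no solution.
\end{remark}

\section{Conclusions}\label{Conclusion}

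We studied TAVEs with $p<q$, where the degree gives no information. For Gaussian tensors of fixed order and large dimension, the answer depends only on the order. From order six on, a typical $\B$ makes the system solvable for all data of lower order. Up to order five, a typical $\B$ admits no $\A$ of lower order for which the system is solvable for all $b$. The same dichotomy determines when large square Kostlan--Shub--Smale systems of fixed degree have positive solutions.

Several questions remain open. Our estimates are asymptotic and give no realistic value for the dimension at which the dichotomy becomes visible. The proof uses independent Gaussian equations, so it does not cover other entry distributions or fully symmetric tensors, such as those in the experiments of \cite{LYHQ}. Finally, it does not provide an efficient algorithm, and it would be interesting to know whether a solution can be found in polynomial time for $q\ge6$.

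\end{document}
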